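# A Short Proof of the Distance Matrix Reconstruction Bound under a Moment Condition on the Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*— Drineas et al. showed that the squared distances among $n$ sensors can be recovered from an independent, noisy sample by a rank 4 truncation of the rescaled data. Their proof quotes a perturbation inequality and a bound on the norm of a random matrix. We give a short proof that quotes neither. Its main step assigns a weight to each move of a walk, which removes the need to classify or encode walks. We obtain the original inequality, with the same probability and leading constant, and without its second term. We assume that $n$ is large and that the errors satisfy a moment condition. For large $n$, this condition is weaker than the range condition that the original proof implicitly needs. We also show that bounded variance alone does not suffice.**

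## I. Introduction

A sensor network can compute its own geometry once the distances between its nodes are known. In practice most distances are never measured, and the rest are noisy. Drineas, Javed, Magdon-Ismail, Pandurangan, Virrankoski and Savvides [1] proposed SVD-RECONSTRUCT to fill the gaps. It forms an unbiased estimate $\mathbf S$ of the matrix $\mathbf D$ of squared distances and returns the best rank 4 approximation $\mathbf S_4$. Their main theorem [1, Theorem 2] states that, with probability at least $1-1/(2n)$,

$$\|\mathbf D-\mathbf S_4\|_F\le 12\sigma_S\sqrt{2n}+8\sqrt{\sigma_S\sqrt{2n}\,\|\mathbf D\|_F},\tag{1}$$

where $\sigma_S^2$ bounds the variances of the entries of $\mathbf S$.

The difficulty lies in showing that $\|\mathbf S-\mathbf D\|_2$ is at most a small multiple of $\sigma_S\sqrt n$. This paper proves that estimate from first principles in two short lemmas, and deduces (1) with the second term deleted. The only outside tools are Markov's inequality and basic properties of the Singular Value Decomposition (SVD).

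One hypothesis has to be made explicit. The noise in [1] is only required to be independent, centered and of bounded variance, and in that generality (1) is false (Proposition 1). The proof in [1] applies, for large $n$, a theorem of Achlioptas and McSherry [2] that also restricts the range of the entries. We use a moment condition, Assumption 3, which follows from that restriction for large $n$ and also admits Gaussian noise.

Sections III and IV set up the model and the algorithm. Section V contains the proof, and Section VI examines the assumptions.

## II. Related Work

The norm bound of [2] rests on the enumeration of closed walks by Füredi and Komlós [3], later refined by Vu [4]. Bandeira and van Handel [6] avoid the enumeration by comparing walks, shape by shape, with those of a smaller Gaussian matrix. They then apply Slepian's lemma and Gaussian concentration, and they symmetrize to handle skewed entries. Recently, Bandeira, Kunisky, Nizić-Nikolac, Pesenti and Wang [7] gave a short operator proof of very general norm bounds for Gaussian matrices. Their results reach other distributions through separate universality theorems. Our argument needs no Gaussian comparison, symmetrization or concentration theorem.

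Zhang, Liu and Lei [5] revisited SVD-RECONSTRUCT for uniform sampling and sub-Gaussian noise. They already obtained the improved order $\sqrt n$ for the expected Frobenius error, using Seginer's theorem. They also derived a tail bound from the matrix Bernstein inequality. We pass from the spectral norm to the Frobenius norm by the standard rank argument that they use.

Matrix Bernstein loses a factor $\sqrt{\ln n}$. The usual net argument replaces $\sigma_S$ by the range or the sub-Gaussian constant of the entries, which is much larger when detections are rare. Either route gives (1) when its second term absorbs the loss, but (1) is asserted for every $\mathbf D$.

Two earlier ideas are closest to our proof. Sinai and Soshnikov [8] track the edges that a walk has crossed an odd number of times, and control the ways of leaving a vertex by the arrivals at it. Khorunzhiy and Vengerovsky [9] give a double factorial form of this control. Hsieh, Kothari, Potechin and Xu [10] bound traces one step at a time, paying in advance for ambiguous returns. We use both ideas, and we do not claim the norm bound itself as new. Our contribution is the weighting (6), under which the bookkeeping reduces to one sum and one cancellation, even for skewed entries.

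## III. Distance Matrix Reconstruction

### A. Problem Statement

Sensors occupy fixed points $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^2$. Write $d_{ij}=\|\mathbf x_i-\mathbf x_j\|$, $d_{\max}=\max_{i,j}d_{ij}$ and $D_{ij}=d_{ij}^2$. For each ordered pair $(i,j)$, an indicator $b_{ij}$ equals one with probability $p_{ij}$, in which case we observe $D_{ij}+\epsilon_{ij}$. The noise $\epsilon_{ij}$ has mean zero and variance at most $\sigma_\epsilon^2$. All the $b_{ij}$ and $\epsilon_{ij}$ are independent. Symmetric measurements are treated in Section VI.

**Notation.** We write $\|\cdot\|_F$ and $\|\cdot\|_2$ for the Frobenius and spectral norms, and $\mathbf A_4$ for the SVD of $\mathbf A$ truncated to its four largest singular values. We use two standard facts:

- $\|\mathbf A\|_F\le\sqrt{\operatorname{rank}\mathbf A}\,\|\mathbf A\|_2$.
- $\|\mathbf A-\mathbf A_4\|_2\le\|\mathbf A-\mathbf B\|_2$ whenever $\operatorname{rank}\mathbf B\le4$ [11].

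*Lemma 1:* $\operatorname{rank}\mathbf D\le4$.

*Proof:* We have $D_{ij}=\|\mathbf x_i\|^2+\|\mathbf x_j\|^2-2\mathbf x_i^T\mathbf x_j$. As observed in [1], the three terms define matrices of rank at most 1, 1 and 2. $\diamond$

### B. Assumptions

The sampling assumptions are those of [1].

*Assumption 1:* The algorithm is given the probabilities $p_{ij}$.

*Assumption 2:* Every $p_{ij}$ is at least some number $p_\epsilon>0$.

## IV. SVD-RECONSTRUCT

Let $\gamma_{ij}$ be arbitrary fixed guesses for the $D_{ij}$. The reconstruction stage of [1] is as follows.

**Algorithm SVD-RECONSTRUCT**

1) Set $S_{ij}=\gamma_{ij}+b_{ij}(D_{ij}+\epsilon_{ij}-\gamma_{ij})/p_{ij}$.
2) Return $\mathbf S_4$.

Let $\mathbf Z=\mathbf S-\mathbf D$. The following routine computation is given in the Appendix.

*Lemma 2:* The entries of $\mathbf Z$ are independent and have mean zero. Their variances are at most

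$$\frac1{p_\epsilon}\max_{i,j}\left((D_{ij}-\gamma_{ij})^2+\sigma_\epsilon^2\right).\tag{2}$$

From now on, $\sigma_S^2>0$ is any upper bound on these variances. The explicit bound given in [1] is twice (2). Fix the even integer

$$\ell=2\lceil 6\ln(2n)\rceil .$$

*Assumption 3:* There is a number $K$ with $\sigma_S\le K\le\sigma_S\sqrt n/(4\ell)$ such that

$$\mathbf E|Z_{ij}|^m\le\sigma_S^2K^{m-2}\qquad\text{for all } i,j \text{ and all integers } 2\le m\le\ell.$$

These moment inequalities hold in particular when $|Z_{ij}|\le K$. The two bounds on $K$ force $n\ge16\ell^2$, which is the only way the size of $n$ enters the proof.

## V. Analysis of SVD-RECONSTRUCT

Put

$$\mathbf W=\frac1{\sigma_S\sqrt n}\begin{pmatrix}\mathbf 0&\mathbf Z\\ \mathbf Z^T&\mathbf 0\end{pmatrix},\qquad \kappa=\frac K{\sigma_S\sqrt n}.\tag{3}$$

Then $\mathbf W$ is symmetric and $\|\mathbf Z\|_2=\sigma_S\sqrt n\,\|\mathbf W\|_2$. We view $\mathbf W$ as placing independent centered variables $W_e$ on the edges of a complete bipartite graph with $2n$ vertices, each of degree $n$. Assumption 3 becomes

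$$\mathbf E|W_e|^m\le\frac{\kappa^{m-2}}n\quad(2\le m\le\ell),\qquad \frac1{\sqrt n}\le\kappa\le\frac1{4\ell}.\tag{4}$$

For a walk $\omega$ in this graph, let $W(\omega)$ be the product of the $W_e$ over its steps. Since $\ell$ is even,

$$\|\mathbf W\|_2^\ell\le\operatorname{tr}\mathbf W^\ell=\sum_{\omega\text{ closed, of length }\ell}W(\omega).\tag{5}$$

At any moment during a walk, call an edge *open* if it has been crossed an odd number of times so far. Let $h(x)$ be the number of open edges at the vertex $x$. Every step either opens or closes its edge. With $h$ evaluated just before the step, give a step from $v$ to $u$ the weight

$$\begin{cases}1/h(v)&\text{if it closes the edge,}\\ (h(u)+1)/n&\text{if it opens the edge for the first time,}\\ \kappa\,(h(u)+1)&\text{if it reopens the edge.}\end{cases}\tag{6}$$

The weight $w(\omega)$ of a walk is the product of the weights of its steps. We show that these weights have a small sum, and that they dominate the expected terms of (5).

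*Lemma 3:* The walks of length $\ell$ starting at a given vertex have total weight at most $(2+2\ell\kappa)^\ell$.

*Proof:* Take a walk of fewer than $\ell$ steps, ending at $v$. By induction on the length, it suffices to show that the possible next steps have total weight at most $2+2\ell\kappa$.

There are $h(v)$ closing steps, so they contribute at most 1.

Among the edges used so far, let $s$ be open and $r$ be closed. Then $r+s\le\ell-1$ and $\sum_uh(u)=2s$. At most $n$ of the next steps open an edge for the first time, and at most $r$ reopen one. Since $1/n\le\kappa$, these steps contribute at most

$$n\cdot\frac1n+\kappa r+\kappa\sum_uh(u)=1+\kappa(r+2s)\le1+2(\ell-1)\kappa.\qquad\diamond$$

*Lemma 4:* Every walk $\omega$ of length $\ell$ satisfies $|\mathbf E\,W(\omega)|\le w(\omega)$.

*Proof:* If some edge is crossed exactly once, the expectation is zero. Otherwise, an edge crossed $m\ge2$ times receives from (6) one factor $1/n$ and at most $m-2$ factors $\kappa\le1$. By (4) and independence, the product of these factors over all edges is at least $|\mathbf E\,W(\omega)|$.

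It remains to show that the factors involving $h$ have product at least 1. Fix a vertex $x$ and an integer $k\ge1$. A departure from $x$ that lowers $h(x)$ from $k$ to $k-1$ contributes $1/k$. An arrival at $x$ that raises $h(x)$ from $k-1$ to $k$ contributes $k$. Every factor involving $h$ is of one of these forms, for exactly one pair $(x,k)$.

The value $h(x)$ changes by $\pm1$ whenever the walk enters or leaves $x$, and at no other time. Its parity therefore determines whether the walk is at $x$. Suppose that a factor $1/k$ occurs at $x$. Then the walk is at $x$ whenever $h(x)=k$, so *every* rise from $k-1$ to $k$ is an arrival and contributes $k$. Since $h(x)$ starts at 0, it rises from $k-1$ to $k$ at least as often as it falls from $k$ to $k-1$. Hence all the factors $1/k$ are cancelled. $\diamond$

The main theorem now follows.

*Theorem 1:* In the model of Section III, under Assumptions 1–3, with probability at least $1-1/(2n)$,

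$$\|\mathbf D-\mathbf S_4\|_F\le12\sigma_S\sqrt{2n}.$$

In particular, (1) holds with this probability.

*Proof:* There are $2n$ starting vertices, so (5) and Lemmas 3 and 4 give

$$\mathbf E\|\mathbf W\|_2^\ell\le2n(2+2\ell\kappa)^\ell\le2n(5/2)^\ell.\tag{7}$$

By Markov's inequality and $\ell\ge12\ln(2n)$,

$$\mathbf{Pr}\big[\|\mathbf W\|_2>3\big]\le2n(5/6)^\ell\le2n\,e^{-\ell/6}\le\frac1{2n}.$$

Outside this event, $\|\mathbf Z\|_2\le3\sigma_S\sqrt n$. By Lemma 1, $\|\mathbf S-\mathbf S_4\|_2\le\|\mathbf S-\mathbf D\|_2$, so the triangle inequality gives $\|\mathbf D-\mathbf S_4\|_2\le2\|\mathbf Z\|_2$. As $\mathbf D-\mathbf S_4$ has rank at most 8,

$$\|\mathbf D-\mathbf S_4\|_F\le2\sqrt8\,\|\mathbf Z\|_2\le12\sigma_S\sqrt{2n}.\qquad\diamond$$

The asymptotic part of the theorem in [1] takes $\sigma_S^2=O(d_{\max}^4)$. Lemma 2 permits this when $p_\epsilon$ is constant and the $|\gamma_{ij}|$ and $\sigma_\epsilon$ are $O(d_{\max}^2)$. Theorem 1 then gives $\|\mathbf D-\mathbf S_4\|_F^2=O(nd_{\max}^4)$, so the mean squared error per entry is $O(d_{\max}^4/n)$. This implies the rate $O(d_{\max}^4/n+d_{\max}^3/\sqrt n)$ stated in [1].

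## VI. Discussion

We first compare Assumption 3 with the hypothesis behind the original proof. The published versions of the norm bound in [2] require the entries of $\mathbf Z$ to be $O(\sigma_S\sqrt n/\ln^2n)$ or smaller. Assumption 3 allows entries as large as a constant multiple of $\sigma_S\sqrt n/\ln n$. For large $n$, it therefore covers every case covered by that bound.

It also covers the usual noise models. Suppose that $p_\epsilon$ and $\sigma_S$ are fixed, and that $d_{\max}$ and the $\gamma_{ij}$ stay bounded as $n$ grows. For uniformly bounded noise, $K$ can be taken constant. For Gaussian noise, or noise with uniformly exponential tails, (8) below gives $(\mathbf E|Z_{ij}|^m)^{1/m}\le Cm\sigma_S$ with a constant $C\ge1$. Since $m\le3(m-2)$ for $m\ge3$, the choice $K=(C\ell)^3\sigma_S$ works for large $n$.

Some restriction on the tails is unavoidable, although finitely many moments are enough. Both of the following statements are proved in the Appendix.

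*Proposition 1:* There is a fixed centered noise distribution of finite variance with the following property. If $p_{ij}=1$, $\gamma_{ij}=0$, $d_{\max}\le1/2$ and $\sigma_S^2$ is twice (2), then (1) fails with probability greater than $1/(2n)$ for all large $n$.

*Proposition 2:* Fix $q>6$ and $M>0$. For all $n\ge n_0(q,M)$, Theorem 1 remains true with Assumption 3 replaced by the condition $\mathbf E|Z_{ij}|^q\le M\sigma_S^q$ for all $i,j$.

Finally, Theorem 1 also holds when each pair of sensors shares one measurement, so that $\mathbf Z$ is symmetric with independent entries on and above the diagonal. In this case take $\mathbf W=\mathbf Z/(\sigma_S\sqrt n)$ on the complete graph with $n$ vertices and a loop at each. Never count a loop as open, and give a step along it the weight $\kappa$.

This adds $\kappa$ to the sum in Lemma 3, which stays below $2+2\ell\kappa$. In Lemma 4, a loop crossed $m\ge2$ times receives $\kappa^m\ge\kappa^{m-2}/n$, by (4). The cancellation is unaffected, because a loop step changes neither $h$ nor the position of the walk. The rest of the proof is the same.

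## VII. Conclusions and Future Work

For independent measurements satisfying Assumption 3, the guarantee for SVD-RECONSTRUCT follows from one weighting of walks. The geometry enters only through Lemma 1, so the argument applies to any matrix of rank at most $r$ and bounds the error of the rank $r$ truncation by $6\sigma_S\sqrt{2rn}$. We chose the constants for ease of checking, and the condition $n\ge16\ell^2$ excludes networks of moderate size. It would be useful to tune the weights for such networks, and to allow dependent measurements, such as those caused by the failure of a whole node.

## Appendix

*Proof of Lemma 2:* By the definition of $\mathbf S$,

$$Z_{ij}=\Big(\frac{b_{ij}}{p_{ij}}-1\Big)(D_{ij}-\gamma_{ij})+\frac{b_{ij}}{p_{ij}}\,\epsilon_{ij}.\tag{8}$$

Different entries depend on disjoint sets of independent variables. The two terms in (8) are centered and uncorrelated. The first has variance $(D_{ij}-\gamma_{ij})^2(1-p_{ij})/p_{ij}$, and the second has variance at most $\sigma_\epsilon^2/p_{ij}$. Now use $p_{ij}\ge p_\epsilon$. $\diamond$

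*Proof of Proposition 1:* Let the noise be symmetrically distributed, with $\mathbf{Pr}[|\epsilon_{ij}|>t]=t^{-5/2}$ for $t\ge1$. Its variance is 5, so with $\sigma_\epsilon^2=5$ we have $\sigma_S^2<11$. Also $\|\mathbf D\|_2\le\|\mathbf D\|_F\le n/4$. The right side of (1) is therefore $O(n^{3/4})$.

With probability $1-(1-n^{-5/2})^{n^2}=(1+o(1))\,n^{-1/2}$, some $|\epsilon_{ij}|$ exceeds $n$. In that event $\|\mathbf S_4\|_2=\|\mathbf S\|_2\ge\max_{i,j}|S_{ij}|\ge n-1/4$, and so

$$\|\mathbf D-\mathbf S_4\|_F\ge\|\mathbf S_4\|_2-\|\mathbf D\|_2\ge n/2 .$$

This violates (1) for large $n$. $\diamond$

*Proof of Proposition 2:* Choose $a$ with $3/q<a<1/2$, and let $T=\sigma_Sn^a$. Form $\mathbf Z'$ from $\mathbf Z$ by setting to zero the entries of absolute value greater than $T$. By Markov's inequality,

$$\mathbf{Pr}[\mathbf Z'\ne\mathbf Z]\le\delta:=\sum_{i,j}\mathbf{Pr}[|Z_{ij}|>T]\le Mn^{2-aq}=o(1/n).$$

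Since $\mathbf EZ_{ij}=0$, Cauchy–Schwarz gives $|\mathbf EZ'_{ij}|^2\le\sigma_S^2\,\mathbf{Pr}[|Z_{ij}|>T]$. Hence $\|\mathbf E\mathbf Z'\|_2\le\sigma_S\sqrt\delta$.

For large $n$, the centered matrix $\mathbf Y=\mathbf Z'-\mathbf E\mathbf Z'$ satisfies Assumption 3 with $K=2T$, and the corresponding $\kappa=2n^{a-1/2}$ has $\ell\kappa\to0$. The first inequality in (7), applied to $\mathbf Y$, gives for large $n$

$$\mathbf{Pr}\big[\|\mathbf Y\|_2>2.9\,\sigma_S\sqrt n\big]\le2n(3/4)^\ell\le2n\,e^{-\ell/4}\le(2n)^{-2}.$$

So for large $n$, except with probability $\delta+(2n)^{-2}\le1/(2n)$,

$$\|\mathbf Z\|_2\le2.9\,\sigma_S\sqrt n+\sigma_S\sqrt\delta\le3\sigma_S\sqrt n.$$

The rank argument in the proof of Theorem 1 completes the proof. $\diamond$
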